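# Sharp Mixing, Moment, and Bandwidth Conditions for Quantile Estimation in Smooth Coefficient Models

Claude

*Autonomous unpublished manuscript*

We determine when the local polynomial quantile estimator in a smooth coefficient time series model has the same normal limit as under independence. We work at an interior point, under the smoothness conditions of Cai and Xu (2008), with α-mixing coefficients $O(k^{-r})$ and regressors having $m\ge2$ moments. The bandwidth $h$ is deterministic, satisfies $nh\to\infty$, and is at most of the order that minimizes the asymptotic mean squared error. Under their bound on conditional pair densities, the limit holds for every such process if and only if $h=o(n^{-1/(r+1)})$ when $r\le2$, and $h=O(n^{-(1-r+2r/m)/(r+1)})$ when $r>2$. Thus slow mixing calls for a small bandwidth, whereas the customary conditions require a large one. We also find the exact conditions under two weaker pair density bounds, which allow the smoothing variable and the regressors to be lags of one series. Necessity follows from examples in which the limit fails along a subsequence.

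KEY WORDS: Central limit theorem; Counterexample; Kernel smoothing; Quantile regression; Strong mixing; Undersmoothing; Varying coefficients.

## 1. INTRODUCTION

Since the work of Robinson (1983), nonparametric inference for time series has rested on the principle that a kernel estimator has the limit distribution it would have for independent data. Hart (1996) called this whitening by windowing. It is usually proved under a list of conditions that tie together the mixing rate, the moments, and the bandwidth. In this article we ask which of these conditions are needed.

Let $\{(U_t,\mathbf X_t,Y_t)\}$ be strictly stationary, where $U_t$ is real and the vector $\mathbf X_t$ has first coordinate 1. The smooth coefficient quantile model is

$$Y_t=\mathbf X_t'\mathbf a(U_t)+\varepsilon_t,\qquad P(\varepsilon_t\le0\mid U_t,\mathbf X_t)=\tau\in(0,1).\tag{1}$$

Cai and Xu (2008, thm. 1) obtained the independent-data limit for the local polynomial estimator of $\mathbf a(u_0)$. Besides smoothness, they assumed the following, in their numbering and for some $\delta^*>\delta>2$:

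- (C5) $\sum_k k^l\alpha(k)^{1-2/\delta}<\infty$ for some $l>1-2/\delta$.
- (C6) $E\|\mathbf X_0\|^{2\delta^*}<\infty$.
- (C10) The conditional density of $(U_0,U_k)$ given $(\mathbf X_0,\mathbf X_k)$ is at most a constant $M$, for all $k\ge1$.
- (C11) $n^{1/2-\delta/4}h^{\delta/\delta^*-1/2-\delta/4}=O(1)$.

For mixing rate $k^{-r}$ and $m$ moments, (C5) and (C6) require $m>4$ and $r>(2m-4)/(m-4)$.

Related conditions appear throughout the literature. In mean regression, Masry and Fan (1997) and Cai, Fan, and Yao (2000) combined (C5) with a blocking condition that bounds $h$ from below. For density estimation, where the summands are bounded, Bosq, Merlevède, and Peligrad (1999) and Dedecker and Merlevède (2002) obtained normality under essentially minimal bandwidth conditions when $\alpha(k)$ decays faster than $k^{-2}$. Liebscher (2001) and El Machkouri, Fan, and Reding (2020) gave further sufficient conditions. In long-memory models with additional structure, the independent-data limit is known to hold for small bandwidths and to fail for large ones (Csörgő and Mielniczuk 1999; Wu and Mielniczuk 2002). We know of no necessary and sufficient condition for this pointwise limit over α-mixing classes.

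Our study is motivated by two features of the theorem of Cai and Xu. First, it omits the blocking condition but retains the lower bound (C11). Second, the quantile score is bounded, so all large values come from $\mathbf X_t$, which is the very variable on which (C10) conditions. We show that no lower bound on $h$ other than $nh\to\infty$ is needed, and that (C10) is much stronger than the usual proof suggests. For example, consider local linear fitting with $h\asymp n^{-1/5}$ under (C10). The limit holds for every process if and only if $r>2$ and $r\ge2m/(3m-5)$. When $m=5$ this replaces $r>6$ by $r>2$, and when $r\ge4$ a finite variance suffices.

Section 2 describes the estimator and three forms of the pair density condition. Section 3 constructs the examples, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. MODELING PROCEDURES

### 2.1 The Estimator and Its Limit

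Fix a point $u_0$, a degree $q\ge0$, and a kernel $K$. Write

$$N=nh,\qquad v_t=(U_t-u_0)/h,\qquad I_t=1\{|v_t|\le1\},\qquad W_t=\|\mathbf X_t\|\ge1.$$

Let $\psi_\tau(y)=\tau-1\{y<0\}$ and $\rho_\tau(y)=y\psi_\tau(y)$. The estimator $\widehat{\mathbf a}(u_0)$ is the component $\boldsymbol\beta_0$ of a measurably chosen minimizer of

$$\sum_{t=1}^n\rho_\tau\Big(Y_t-\sum_{j=0}^q\mathbf X_t'\boldsymbol\beta_j(U_t-u_0)^j\Big)K(v_t).$$

Put $\mathbf v=(1,v,\dots,v^q)'$ and $\boldsymbol\Gamma=\int\mathbf v\mathbf v'K(v)\,dv$. The equivalent kernel $K^*(v)$ is the first coordinate of $\boldsymbol\Gamma^{-1}\mathbf vK(v)$, and it integrates to 1. Let $f_u$ be the density of $U_0$, and let $f(\cdot\mid u,\mathbf x)$ be the conditional density of $\varepsilon_0$. Define

$$\boldsymbol\Omega(u)=E[\mathbf X_0\mathbf X_0'\mid U_0=u],\qquad \boldsymbol\Omega^*(u)=E[f(0\mid u,\mathbf X_0)\mathbf X_0\mathbf X_0'\mid U_0=u].$$

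We omit the argument when it is $u_0$. With $\mathbf b=\mathbf a^{(q+1)}(u_0)/(q+1)!$, the limit in question is

$$\sqrt N\Big[\widehat{\mathbf a}(u_0)-\mathbf a(u_0)-h^{q+1}\mathbf b\int v^{q+1}K^*(v)\,dv\Big]\Rightarrow\mathrm N(\mathbf 0,\mathbf V),\tag{2}$$

where

$$\mathbf V=\frac{\tau(1-\tau)\int K^{*2}}{f_u(u_0)}\,\boldsymbol\Omega^{*-1}\boldsymbol\Omega\boldsymbol\Omega^{*-1}.$$

For $q\le1$ and a symmetric density $K$ we have $K^*=K$. For $q\ge3$, the constants displayed by Cai and Xu should be read with $K^*$ in place of $K$.

### 2.2 Pair Density Conditions

Let $f_k$ denote the density of $(U_0,U_k)$. We consider three conditions.

- (D1) Condition (C10) holds.
- (D2) $E[W_0W_k\mid U_0=u,U_k=u']\,f_k(u,u')$ is bounded near $(u_0,u_0)$, uniformly in $k\ge1$.
- (D3) $f_k$ is bounded near $(u_0,u_0)$, uniformly in $k\ge1$.

Condition (D2) is of the type used by Masry and Fan (1997). The two weaker conditions matter in autoregression. If $U_t=Y_{t-1}$ and $\mathbf X_t=(1,Y_{t-2})'$, then $U_0$ is a coordinate of $\mathbf X_1$. Hence (D1) always fails for this design, whereas (D2) and (D3) do not exclude it.

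## 3. EXAMPLES

### 3.1 A Process With Rare Episodes

Our examples have a simple marginal law, but during rare long episodes they produce too many positive errors. Long excursions are a classical source of counterexamples to the central limit theorem (Davydov 1973; Doukhan, Massart, and Rio 1994). Here they must affect a shrinking window while keeping the pair densities bounded.

Fix $r>0$, $m\ge2$, $\Lambda>0$, and bandwidths with $h\to0$ and $N\to\infty$. Take $u_0=0$. To each $n$ in an infinite set $\mathcal N$ we attach four parameters:

- an integer episode length $\ell$;
- a rate $\lambda\in(0,1/2]$ at which observations are planted during an episode;
- the regressor value $x$ of a planted observation;
- the probability $p\in\{1,h\}$ that a planted observation falls in the window.

Either $x=p=1$ throughout, or $x\to\infty$. Put $\pi=\Lambda\ell^{-r}$ and $\mu_n=n\pi/\ell$. We require that, along $\mathcal N$,

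$$\ell\to\infty,\qquad\liminf\mu_n>0,\qquad\frac{\pi\ell(\lambda px)^2}{h}\to\frac\Lambda4,\qquad w_n:=\frac{\pi\lambda px^m}{h}\to0.\tag{3}$$

Thin $\mathcal N$ so that $x\ge1$, $h\le1/2$, $\mu_n\to\mu\in(0,\infty]$, and $\sum_{n\in\mathcal N}w_n^{1/2}\le1/2$.

*The marginal law.* Under $P_*$, let $U$, $Z$, and $\varepsilon$ be independent. The variable $U$ is uniform on $[-1,1]$, and $\varepsilon$ is normal with variance 1 and $\tau$th quantile 0. For each $n\in\mathcal N$, the law of $Z$ receives mass $w_n^{1/2}x_n^{-m}$ at $x_n$, and the remaining mass is placed at 0. Then $Z$ is nondegenerate and $E_*Z^m\le1/2$. Set $\mathbf X=(1,Z)'$ and $Y=\varepsilon$, so that (1) holds with $\mathbf a\equiv\mathbf 0$.

*The planted law.* Let $\varphi_n$ be the density, relative to $P_*$, of $P_*$ conditioned on

$$\{Z=x,\ \varepsilon>0,\ h^2<|U|\le h\}\ \text{ if }p=1,\qquad\{Z=x,\ \varepsilon>0\}\ \text{ if }p=h.$$

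We have

$$\pi\lambda\|\varphi_n\|_\infty\le\frac{2w_n^{1/2}}{1-\tau}\to0,\qquad\frac{x^2}N\to0.\tag{4}$$

The second limit follows from $w_n^2\ge(\pi\lambda px^2/h)^2=\{\Lambda/4+o(1)\}\mu_nx^2/N$.

*The process.* Take $n_0=2$ and $n_0<n_1<n_2<\cdots$, with $n_j\in\mathcal N$ for $j\ge1$. A subscript $j$ marks the parameters attached to $n_j$. The sequence must increase fast enough that

$$\pi_j\le2^{-j}/n_{j-1},\quad\pi_j\lambda_j\|\varphi_j\|_\infty\le2^{-j-2},\quad\ell_{j+1}\ge2\ell_j,\quad h_{j+1}\le h_j^2.\tag{5}$$

One further growth requirement is imposed in the proof of Theorem 2.

Independently for each $j\ge1$ and $s\in\mathbb Z$, an episode of type $j$ starts at time $s$ with probability $\pi_j/\ell_j$. It covers the times $s,\dots,s+\ell_j-1$. Let $C_{jt}$ be the number of episodes of type $j$ covering $t$, and put

$$e_{jt}=1\{C_{jt}\ge1,\ C_{it}=0\text{ for all }i<j\},\qquad\bar e_j=Ee_{jt}\le\pi_j.$$

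Given all the episodes, draw the observations independently, the one at time $t$ having $P_*$-density

$$g_t=1+\sum_{j\ge1}(e_{jt}-\bar e_j)\lambda_j(\varphi_j-1).\tag{6}$$

At most one $e_{jt}$ is nonzero, so (5) gives $g_t\ge1/4$. Also $g_t$ integrates to 1, and its average over the episodes is identically 1. The process is therefore stationary with marginal law exactly $P_*$.

### 3.2 Four Choices of the Parameters

Write

$$\kappa=\frac{1-r+2r/m}{r+1}.$$

In each example the first three requirements in (3) follow by substitution, and we display the order of $w_n$. All hypotheses are understood along $\mathcal N$.

*Example 1.* Suppose that $r\le2$ and $\inf nh^{r+1}>0$. Take $\ell=\lceil1/h\rceil$, $\lambda=h^{1-r/2}/2$, and $x=p=1$. Then $w_n\asymp h^{r/2}\to0$. Here $Z$ is binary.

*Example 2.* Suppose that $r>2$ and $hn^\kappa\to\infty$. Take $\ell=\lceil n^{1/(r+1)}\rceil$, $\lambda=1/2$, $x=(n/h)^{1/2}/\ell$, and $p=h$. Then $w_n\asymp(hn^\kappa)^{-m/2}\to0$. Because (6) does not involve $U$, the smoothing variables are iid and independent of everything else.

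*Example 3.* Suppose that $r>2$, $r(m-2)<2m-2$, and $\inf nh^{r+1}>0$. Take $\ell=\lceil1/h\rceil$, $\lambda=1/2$, $x=h^{1-r/2}$, and $p=1$. Then $w_n\asymp h^{m-1-r(m-2)/2}\to0$.

*Example 4.* Suppose that $r(m-2)<2m$ and $hn^{(1+r/m)/(r+1)}\to\infty$. These hypotheses allow us to choose $\ell$ with

$$h^{-m/(m+r)}=o(\ell),\qquad\ell=o\big(\min\{n^{1/(r+1)},h^{-2/r},h^{-1}\}\big).$$

Take $\lambda=h\ell^{r/2}/2$, $x=(h\ell)^{-1/2}$, and $p=1$. Then $w_n\asymp(h^m\ell^{m+r})^{-1/2}\to0$.

## 4. ASYMPTOTIC RESULTS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by the observations at times $t\le0$ and $t\ge k$, respectively. Fix $r>0$ and $2\le m<\infty$.

*Assumptions:*

- (A1) The function $\mathbf a$ has $q+1$ continuous derivatives near $u_0$. The functions $f_u$, $\boldsymbol\Omega$, and $\boldsymbol\Omega^*$ are continuous and positive (definite) at $u_0$. The density $f(y\mid u,\mathbf x)$ is bounded and Lipschitz in $y$, uniformly in $(u,\mathbf x)$.
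- (A2) $\alpha(k)=O(k^{-r})$.
- (A3) $EW_0^m<\infty$, and $E[W_0^m1\{W_0>T\}\mid U_0=u]\to0$ as $T\to\infty$, uniformly over almost all $u$ near $u_0$.
- (A4) $K$ is a bounded symmetric density supported in $[-1,1]$. The bandwidths are deterministic, with $nh\to\infty$ and $nh^{2q+3}=O(1)$.

The last requirement keeps the bias at most of the order of the standard deviation. Let $\mathcal P_i(r,m)$ be the class of stationary processes, with regressors of any finite dimension, that satisfy (1), (A1)–(A3), and (D$i$). Lemma A.1 shows that the second half of (A3) is automatic under (D1), and that $\mathcal P_1\subset\mathcal P_2\subset\mathcal P_3$.

**Theorem 1.** Assume (A4), and let $i\in\{1,2,3\}$. The limit (2) holds for every process in $\mathcal P_i(r,m)$ if and only if condition (B$i$) of Table 1 holds.

*Table 1. Necessary and sufficient conditions for (2)*

| Condition | Range of $(r,m)$ | Requirement on $h$ beyond (A4) |
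|---|---|---|
| (B1) | $r\le2$ | $h=o(n^{-1/(r+1)})$ |
| | $r>2$ and $r(m-2)<m$ | $h=O(n^{-(1-r+2r/m)/(r+1)})$ |
| | $r>2$ and $r(m-2)\ge m$ | none |
| (B2) | $r(m-2)<2m-2$ | $h=o(n^{-1/(r+1)})$ |
| | $r(m-2)\ge2m-2$ | none |
| (B3) | $r(m-2)<2m$ | $h=O(n^{-(1+r/m)/(r+1)})$ |
| | $r(m-2)\ge2m$ | none |

Conditions (C5) and (C6) imply (A2) for some $r>2$ and give $m>4$ moments, so they fall in the third row. Hence, under (A4), condition (C11) can be deleted. Moreover, (C5) and (C6) can be replaced by four moments and any $r>2$.

With $\delta=m$, condition (C5) corresponds to $r>(2m-2)/(m-2)$. Theorem 1 shows that this familiar exponent is the exact threshold for unrestricted bandwidths under (D2). Under (D1) the threshold drops to $\max\{2,m/(m-2)\}$. The usual proof bounds each covariance either by the pair density or by mixing. Condition (D1) lets us use both at once, because mixing can be applied to the regressors after the factor $h^2$ has been extracted.

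Substitution in Table 1 gives the conditions at the usual bandwidth.

**Corollary 1.** Assume (A4) with $q=1$ and $h\asymp n^{-1/5}$. The limit (2) holds throughout

- $\mathcal P_1(r,m)$ if and only if $r>2$ and $r\ge2m/(3m-5)$;
- $\mathcal P_2(r,m)$ if and only if $r>4$ or $r(m-2)\ge2m-2$;
- $\mathcal P_3(r,m)$ if and only if $r(m-2)\ge2m$.

The next result describes the failure.

**Theorem 2.** Assume (A4), and suppose that (B$i$) fails. For every $R>0$ there is a process in $\mathcal P_i(r,m)$ with $\mathbf a\equiv\mathbf 0$, with $U_0$ uniform, $\varepsilon_0$ normal, and $U_0,\mathbf X_0,\varepsilon_0$ independent, such that along a subsequence

$$\sqrt N\,\widehat{\mathbf a}(u_0)\Rightarrow\mathbf G+\zeta\mathbf c.$$

Here $\mathbf G\sim\mathrm N(\mathbf 0,\mathbf V)$, and $\mathbf c$ is a constant vector with $\|\mathbf c\|^2\ge R\operatorname{tr}\mathbf V$. The variable $\zeta$ is independent of $\mathbf G$ and is either standardized Poisson or standard normal.

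Thus $\mathbf V$ can understate the variance of the limit by any factor. For bounded regressors, Example 1 and (B2) with large $m$ show that the exact condition in all three classes is that $r>2$ or $nh^{r+1}\to0$.

Sufficiency rests on a general central limit theorem. Call $\xi_t=\xi^{(n)}(U_t,\mathbf X_t,Y_t)$ a *window array* if $|\xi_t|\le CW_tI_t$ for a constant $C$. We say that it has *parameter* $\sigma^2\ge0$ if $E\xi_0^2/h\to\sigma^2$.

**Theorem 3.** Assume (A4) and (B$i$). For every process in $\mathcal P_i(r,m)$ and every window array with parameter $\sigma^2$,

$$N^{-1/2}\sum_{t=1}^n(\xi_t-E\xi_t)\Rightarrow\mathrm N(0,\sigma^2).\tag{7}$$

The proof of Theorem 3 does not use model (1), and from (A1) it uses only the condition on $f_u$. It therefore also applies to the kernel sums of density estimation and mean regression, when their envelope satisfies the conditions imposed here on $W_t$.

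## 5. CONCLUSION

We have found the exact range of polynomial mixing rates, moments, and bandwidths satisfying (A4) in which the interior limit theorem of Cai and Xu (2008) holds, under their pair density condition and under two weaker ones. In every case dependence restricts the bandwidth only from above.

The necessity statements concern the worst case in each class. Our examples have serially correlated scores, as model (1) permits, and we make no claim of necessity when the scores are martingale differences. Data-driven bandwidths and the estimation of $\mathbf V$ under these minimal conditions remain to be studied.

## APPENDIX: PROOFS OF THEOREMS

Assumption (A4) is in force throughout, so $h\log n\to0$. The letter $C$ without subscripts denotes constants not depending on $n$ or on the lag $k$. For a small fixed $h_0$, define

$$\omega(T)=\sup_{0<h\le h_0}h^{-1}E[W_0^m1\{W_0>T\}I_0].$$

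By (A1) and (A3), $\omega$ is bounded and decreases to 0. In particular, $E|\xi_0|=O(h)$ for every window array.

**Lemma A.1.** Suppose that (A1), (A2), and (D1) hold, and that $EW_0^m<\infty$. Then, for all Borel sets $A$ and $B$,

$$P(U_0\in A,\mathbf X_0\in B)\le\sqrt M\,|A|\,P(\mathbf X_0\in B).\tag{A.1}$$

Moreover, (A3) and (D2) hold, and (D2) implies (D3).

*Proof.* By (D1),

$$P(U_0,U_k\in A;\ \mathbf X_0,\mathbf X_k\in B)\le M|A|^2P(\mathbf X_0,\mathbf X_k\in B).$$

Let $k\to\infty$, use mixing on both sides, and take square roots. This gives (A.1). It follows that, for almost all $u$,

$$f_u(u)E[W_0^m1\{W_0>T\}\mid U_0=u]\le\sqrt M\,E[W_0^m1\{W_0>T\}],$$

which yields (A3). The expression in (D2) is at most $ME(W_0W_k)\le MEW_0^2$. Finally, (D2) implies (D3) because $W_t\ge1$. ∎

The next lemma uses Bernstein blocks. Part (b) is the usual argument for kernel estimators. Part (a) uses blocks shorter than the typical time between visits to the window, as in extreme value theory (Leadbetter 1974; Rootzén, Leadbetter, and de Haan 1998).

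**Lemma A.2.** Consider a process in $\mathcal P_3(r,m)$ and a window array with parameter $\sigma^2$. Let $b=b_n$ be integers with $n/b^{r+1}\to0$. Then (7) holds in each of the following cases:

(a) $bh\to0$ and $b\sup_{k\ge1}E|\xi_0\xi_k|=o(h)$.

(b) The array is uniformly bounded, $b^2/N\to0$, and $\sum_{k\ge1}|\operatorname{cov}(\xi_0,\xi_k)|=o(h)$.

*Proof.* In both cases $b=o(n)$. Also, the sum of $l\le2b$ consecutive terms has variance $lh\{\sigma^2+o(1)\}$, uniformly in $l$.

Put $b'=\lceil b(n/b^{r+1})^{1/(2r)}\rceil$. Then $b'=o(b)$ and $(n/b)\alpha(b')\to0$. Divide $\{1,\dots,n\}$ into $J=\lfloor n/(b+b')\rfloor$ long blocks of length $b$, alternating with $J$ short blocks of length $b'$, and a remainder. The remainder has variance $O(bh)=o(N)$.

We use the inequality of Volkonskii and Rozanov (1959). If $J$ variables of modulus at most 1 depend on successive blocks separated by at least $b'$, then the mean of their product differs from the product of their means by at most $16J\alpha(b')$. Applied to characteristic functions, this allows us to treat the short-block sums as independent. Their total variance is then $O(Jb'h)=o(N)$, so they are negligible. We may likewise treat the long-block sums as independent, with total variance $N\{\sigma^2+o(1)\}$.

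It remains to check Lindeberg's condition for $S=\sum_{t=1}^b\xi_t$. In case (b) it follows from $|S|\le Cb=o(\sqrt N)$. In case (a) we have $ES\to0$, so it suffices to prove that $E[S^21\{|S|>\eta\sqrt N\}]=o(bh)$ for each $\eta>0$.

Let $D=\sum_{s\ne t}|\xi_s\xi_t|$, with both indices in the block. Then $ED=o(bh)$. Fix $T$. If $|S|>\eta\sqrt N$ and $|\xi_t|\le T$, then $\sum_{s\ne t}|\xi_s|\ge T\ge|\xi_t|$ for large $n$. Since $S^2\le\sum_t\xi_t^2+D$, it follows that

$$S^21\{|S|>\eta\sqrt N\}\le2D+\sum_{t=1}^b\xi_t^21\{|\xi_t|>T\}.$$

The expectation is at most $o(bh)+Cbh\,\omega(T/C)$. Let $T\to\infty$. ∎

We now fix a truncation level. Choose $\eta_n\to0$ so slowly that

$$L=\eta_nN^{1/(2m-2)}\to\infty,\qquad\omega(L)\eta_n^{1-m}\to0.\tag{A.2}$$

**Lemma A.3.** Let $|\xi_t|\le CW_t1\{W_t\le L\}I_t$. Then $\sum_{k\ge1}|\operatorname{cov}(\xi_0,\xi_k)|=o(h)$ in each of the following cases:

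(i) The process is in $\mathcal P_1(r,m)$, $r>2$, and $h=O(n^{-\kappa})$.

(ii) The process is in $\mathcal P_2(r,m)$ and $r(m-2)\ge2m-2$.

(iii) The process is in $\mathcal P_3(r,m)$ and $r(m-2)\ge2m$.

*Proof.* Rescale so that the constant in the hypothesis is 1. As in Rio (1993), put $\chi_y(z)=1\{z>y\}-1\{z<-y\}$ and write

$$\operatorname{cov}(\xi_0,\xi_k)=\int_0^L\!\!\int_0^Lc_k(y,y')\,dy\,dy',\qquad c_k(y,y')=\operatorname{cov}\{\chi_y(\xi_0),\chi_{y'}(\xi_k)\}.$$

We have $|c_k|\le4\alpha(k)$, and also

$$|c_k(y,y')|\le P(W_0I_0>y,W_kI_k>y')+P(W_0I_0>y)P(W_0I_0>y').\tag{A.3}$$

*Case (i).* Let $Q(y)=P(W_0>y)$. By (D1) and (A.1), the right side of (A.3) is at most $Ch^2\{P(W_0>y,W_k>y')+Q(y)Q(y')\}$. Mixing of the regressors gives

$$P(W_0>y,W_k>y')\le Q(y)Q(y')+\min\{\alpha(k),Q(y\vee y')\}.$$

Combining these bounds with $|c_k|\le4\alpha(k)$, we obtain

$$|c_k(y,y')|\le C\min\{k^{-r},h^2Q(y)Q(y')\}+Ch^2\min\{k^{-r},Q(y\vee y')\}.$$

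For $0\le z\le1$ we have $\sum_{k\ge1}\min(k^{-r},z)\le Cz^{1-1/r}$. Therefore

$$\sum_{k\ge1}|\operatorname{cov}(\xi_0,\xi_k)|\le Ch^{2-2/r}\Big(\int_0^\infty Q^{1-1/r}\Big)^2+Ch^2\int_0^LyQ(y)^{1-1/r}dy.$$

Because $Q(y)\le Cy^{-m}$, $m\ge2$, and $r>2$, the first integral is finite and the first term is $o(h)$.

Put $\gamma=2-m+m/r$. If $\gamma\le0$, the second integral is $O(\log n)$, which suffices. If $\gamma>0$, it is $O(L^\gamma)$. Since $\gamma/(2m-2+\gamma)=\kappa$,

$$hL^\gamma=\eta_n^\gamma(hn^\kappa)^{(2m-2+\gamma)/(2m-2)}\to0.$$

This proves case (i).

*A bound for the other two cases.* In these cases $m>2$. Let $H(y)=P(W_0I_0>y)$, so that $H(y)\le h\omega(y)y^{-m}$. For every $T>0$,

$$\Psi(z):=\int_0^\infty\!\!\int_0^\infty\min\{z,H(y\vee y')\}\,dy\,dy'\le zT^2+Ch\omega(T)T^{2-m}.$$

Take $T=\eta(h/z)^{1/m}$, let $n\to\infty$, and then let $\eta\to0$. For any sequence $z_n=o(h)$, this gives

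$$\Psi(z)=o(h^{2/m})\,z^{1-2/m}\quad\text{uniformly in }0<z\le z_n.\tag{A.4}$$

By (A.3), $|c_k(y,y')|\le2H(y\vee y')$. By (A.3) and (D3), $|c_k|\le Ch^2$. Hence

$$|\operatorname{cov}(\xi_0,\xi_k)|\le C\Psi(\min\{k^{-r},h^2\}).\tag{A.5}$$

*Case (ii).* By (D2), the lags $k\le\eta/h$ contribute at most $C\eta h$. We have $r(1-2/m)\ge2-2/m>1$. By (A.4) and (A.5), for fixed $\eta$ the remaining lags contribute

$$o(h^{2/m})\sum_{k>\eta/h}k^{-r(1-2/m)}=o(h^{2/m+r(1-2/m)-1})=o(h).$$

Let $\eta\to0$.

*Case (iii).* Split the sum at $k=h^{-2/r}$. By (A.4) and (A.5), it is $o(h^{2-2/m-2/r})$. This is $o(h)$ because $2/m+2/r\le1$. ∎

The next lemma reduces the estimator to window sums. For $\boldsymbol\theta=(\boldsymbol\theta_0',\dots,\boldsymbol\theta_q')'$, define

$$\Delta_t(\boldsymbol\theta)=\mathbf X_t'\Big[\sum_{j=0}^q\Big\{\frac{\boldsymbol\theta_j}{\sqrt N}+\frac{h^j\mathbf a^{(j)}(u_0)}{j!}\Big\}v_t^j-\mathbf a(U_t)\Big],$$

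$$R_t(\boldsymbol\theta)=K(v_t)\int_0^{\Delta_t(\boldsymbol\theta)}\big(1\{\varepsilon_t\le y\}-1\{\varepsilon_t\le0\}\big)\,dy,$$

$$\mathbf S_n=N^{-1/2}\sum_{t=1}^nK(v_t)(\mathbf v_t\otimes\mathbf X_t)\psi_\tau(\varepsilon_t).$$

For fixed $\boldsymbol\theta$, (A1) and (A4) give $|\Delta_t|I_t\le CW_t/\sqrt N$. Thus

$$0\le\sqrt NR_t(\boldsymbol\theta)\le CW_tI_t\,1\{|\varepsilon_t|\le CW_t/\sqrt N\}.\tag{A.6}$$

The right side has second moment at most $CE[W_0^2I_0\min(1,W_0/\sqrt N)]$, which is $o(h)$ by (A3). So $\sqrt NR_t(\boldsymbol\theta)$ is a window array with parameter 0.

**Lemma A.4.** Let the observations have a fixed marginal law satisfying (1), (A1), and (A3). Their joint law may vary with $n$. Suppose that $\mathbf S_n=O_p(1)$ and that $\sum_t\{R_t(\boldsymbol\theta)-ER_t(\boldsymbol\theta)\}=o_p(1)$ for every $\boldsymbol\theta$. Then the left side of (2) equals

$$\{f_u(u_0)\boldsymbol\Omega^*\}^{-1}N^{-1/2}\sum_{t=1}^nK^*(v_t)\mathbf X_t\psi_\tau(\varepsilon_t)+o_p(1).\tag{A.7}$$

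*Proof.* By passing to subsequences, assume that $\sqrt Nh^{q+1}\to c_0<\infty$. The rescaled estimator minimizes the convex function

$$G_n(\boldsymbol\theta)=\sum_tK(v_t)\big[\rho_\tau\{\varepsilon_t-\Delta_t(\boldsymbol\theta)\}-\rho_\tau\{\varepsilon_t-\Delta_t(\mathbf 0)\}\big].$$

By the identity of Knight (1998), almost surely $G_n(\boldsymbol\theta)=-\boldsymbol\theta'\mathbf S_n+\sum_t\{R_t(\boldsymbol\theta)-R_t(\mathbf 0)\}$. By (A1),

$$E[R_t\mid U_t,\mathbf X_t]=K(v_t)\big[\tfrac12f(0\mid U_t,\mathbf X_t)\Delta_t^2+O(\Delta_t^2\min\{1,|\Delta_t|\})\big].$$

The remainder has expectation $o(1/n)$, by the bound following (A.6). Put $\mathbf d(v)=\sum_j\boldsymbol\theta_jv^j-c_0v^{q+1}\mathbf b$. Taylor's theorem and continuity give

$$nER_t(\boldsymbol\theta)\to\tfrac12f_u(u_0)\int\mathbf d(v)'\boldsymbol\Omega^*\mathbf d(v)K(v)\,dv.$$

Hence $G_n(\boldsymbol\theta)=\frac12\boldsymbol\theta'\mathbf D\boldsymbol\theta-\boldsymbol\theta'\mathbf T_n+o_p(1)$ for each $\boldsymbol\theta$, where

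$$\mathbf D=f_u(u_0)\boldsymbol\Gamma\otimes\boldsymbol\Omega^*,\qquad\mathbf T_n=\mathbf S_n+c_0f_u(u_0)\Big(\int v^{q+1}\mathbf vK(v)\,dv\Big)\otimes\boldsymbol\Omega^*\mathbf b.$$

For convex functions with such an expansion, with $\mathbf D$ positive definite and $\mathbf T_n=O_p(1)$, the minimizer is $\mathbf D^{-1}\mathbf T_n+o_p(1)$ (Hjort and Pollard 1993, Basic Corollary). Its first block gives (A.7). ∎

The last lemma concerns the construction of Section 3. Let $\zeta$ be a standardized Poisson($\mu$) variable if $\mu<\infty$, and a standard normal variable if $\mu=\infty$. Let $\mathbf x_\infty=\lim(1,x)'/x$, which is $(1,1)'$ or $(0,1)'$.

**Lemma A.5.** Fix $n_1,\dots,n_{j-1}$ satisfying (5). Let $s_j\in[1/2,1]$ be the probability that no episode of type less than $j$ covers time 0. Attach type $j$ to the sample size $n\in\mathcal N$, and omit all later types from (6). Then, as $n\to\infty$ in $\mathcal N$,

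$$\sqrt N\,\widehat{\mathbf a}(0)\Rightarrow\mathbf G+\tfrac12s_j\tau\sqrt\Lambda\,\zeta\,\boldsymbol\Omega^{*-1}\mathbf x_\infty,\tag{A.8}$$

where $\mathbf G\sim\mathrm N(\mathbf 0,\mathbf V)$ is independent of $\zeta$.

*Proof. Step 1: time spent in episodes.* Put $T_i=\sum_{t=1}^n(e_{it}-\bar e_i)$. For $i<j$ the summands have a fixed finite range of dependence, so $T_i=O_p(\sqrt n)$.

Let $F_t$ indicate that no type less than $j$ covers $t$. Then

$$e_{jt}=s_jC_{jt}-s_j(C_{jt}-1)_++(F_t-s_j)1\{C_{jt}\ge1\}.$$

The second term is $\ell$-dependent, and $E(C_{jt}-1)_+^2\le E[C_{jt}(C_{jt}-1)]\le\pi^2$. Its sum over $t$ therefore has variance $O(n\ell\pi^2)$. The sum of the third term has variance $O(n\pi)$, as is seen by conditioning on the episodes of type $j$. Both variances are $o(n\pi\ell)$.

Unless an episode of type $j$ covers time 0 or $n+1$, which has probability at most $2\pi$, the sum $\sum_tC_{jt}$ equals $\ell$ times the number of starts in $[1,n]$. That number is binomial$(n,\pi/\ell)$. Since $n\pi\ell=\ell^2\mu_n$, we conclude that

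$$T_j/\sqrt{n\pi\ell}\Rightarrow s_j\zeta.\tag{A.9}$$

*Step 2: window sums.* Consider a window array with parameter $\sigma^2$ such that $E_*[\varphi_n\xi]/(px)\to c$. We claim that

$$N^{-1/2}\sum_t(\xi_t-E_*\xi)\Rightarrow\sigma G_0+\tfrac12cs_j\sqrt\Lambda\,\zeta,\tag{A.10}$$

where $G_0$ is standard normal and independent of $\zeta$.

Let $\mathcal E$ be the σ-field of the episodes. By (6), for $\nu=1,2$,

$$\sum_tE[\xi_t^\nu\mid\mathcal E]-nE_*\xi^\nu=\sum_{i\le j}T_i\lambda_iE_*[(\varphi_i-1)\xi^\nu].\tag{A.11}$$

For $i<j$ the function $\varphi_i$ is fixed and bounded, so those terms are $O_p(h\sqrt n)=o_p(\sqrt N)$. Note also that $h=o(px)$.

When $\nu=1$, it follows from (3) and (A.9) that (A.11), divided by $\sqrt N$, converges in law to $\frac12cs_j\sqrt\Lambda\,\zeta$. When $\nu=2$, the bound $E_*[\varphi_n\xi^2]\le Cpx^2$ shows that (A.11) is $O_p(x\sqrt N)$. This is $o_p(N)$ by (4).

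Next, $|E[\xi_t\mid\mathcal E]|\le C(h+e_{jt}\lambda px)$, which is uniformly $o(\sqrt N)$. The sum of the squares of these conditional means has expectation $O(nh^2+N/\ell)=o(N)$. Therefore $N^{-1}\sum_t\operatorname{var}(\xi_t\mid\mathcal E)\to\sigma^2$ in probability.

The conditional Lindeberg condition holds in probability, because

$$E\Big[N^{-1}\sum_tE\big(\xi_t^21\{|\xi_t|>\eta\sqrt N\}\mid\mathcal E\big)\Big]=h^{-1}E_*\big[\xi^21\{|\xi|>\eta\sqrt N\}\big]\to0.$$

The observations are independent given $\mathcal E$. Hence the conditional characteristic function of $N^{-1/2}\sum_t(\xi_t-E[\xi_t\mid\mathcal E])$ converges in probability to that of $\sigma G_0$. Since (A.11) is $\mathcal E$-measurable, this proves (A.10), including the independence.

*Step 3: the estimator.* For $\xi_t=\sqrt NR_t(\boldsymbol\theta)$ we have $\sigma=0$. We also have $c=0$, because (A.6) gives $E_*[\varphi_n\xi]/(px)\le Cx/\sqrt N$.

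Under the planted law, $\psi_\tau(\varepsilon)=\tau$ and $\mathbf X=(1,x)'$. The window has probability $p$, and within it $U/h$ converges in total variation to the uniform law on $[-1,1]$. Thus (A.10) applies to every linear combination of the coordinates of $\mathbf S_n$, and

$$E_*[\varphi_nK^*(U/h)\mathbf X\psi_\tau(\varepsilon)]/(px)\to\tfrac12\tau\mathbf x_\infty.$$

The hypotheses of Lemma A.4 are therefore met. Now (A.8) follows from (A.7), (A.10), and $f_u(0)=1/2$. ∎

### Proof of Theorem 3

By (A.2),

$$N^{-1/2}nE[|\xi_0|1\{W_0>L\}]\le C\sqrt N\,\omega(L)L^{1-m}\to0.$$

Also $E[\xi_0^21\{W_0>L\}]=o(h)$. We may therefore assume that $\xi_t=0$ whenever $W_t>L$.

*Rows 1 and 4 of Table 1.* Choose $b$ with $n^{1/(r+1)}=o(b)$ and $bh\to0$. By (D2), $E|\xi_0\xi_k|\le Ch^2$. Hence Lemma A.2(a) applies.

*Row 6.* By (D3), $E|\xi_0\xi_k|\le CL^2h^2$. The requirement on $h$ says that $N^{m/(m-1)}=O(n^{r/(r+1)})$. Consequently,

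$$n^{1/(r+1)}L^2h=\eta_n^2N^{m/(m-1)}n^{-r/(r+1)}\to0.$$

Choose $b$ with $n^{1/(r+1)}=o(b)$ and $bL^2h\to0$. Lemma A.2(a) applies again.

*Rows 2, 3, 5, and 7.* In these rows $r>2$, and Lemma A.3 applies. (In row 3 we have $\kappa\le0$, so $h=O(n^{-\kappa})$ automatically.) For an integer $T$, put $\xi_t^T=\xi_t1\{W_t\le T\}$. Lemma A.3 gives

$$\limsup_nN^{-1}\operatorname{var}\sum_t(\xi_t-\xi_t^T)\le C\omega(T).\tag{A.12}$$

Choose $b$ with $n^{1/(r+1)}=o(b)$ and $b=o(n^{1/3})$. Then

$$(bh)(b^2/N)=b^3/n\to0.$$

So every subsequence has a further subsequence on which either $bh\to0$ or $b^2/N\to0$. We may also arrange that $E(\xi_0^T)^2/h\to\sigma_T^2$ for every $T$, where $|\sigma_T^2-\sigma^2|\le C\omega(T)$.

If $bh\to0$, Lemma A.2(a) applies to $\xi_t^T$, because $E|\xi_0^T\xi_k^T|\le CT^2h^2$. If $b^2/N\to0$, Lemma A.2(b) applies, by Lemma A.3. In either case (7) holds for $\xi_t^T$ with variance $\sigma_T^2$. Letting $T\to\infty$ and using (A.12) proves (7). ∎

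### Proof of Theorem 2

If (B1) fails, the hypotheses of Example 1 or Example 2 hold along some infinite set $\mathcal N$. If (B2) fails, those of Example 1 or Example 3 hold. If (B3) fails, those of Example 4 hold. Consider the corresponding process (6). Its marginal law $P_*$ satisfies (1), (A1), and (A3).

*Mixing.* Generate each observation from the episodes and its own independent uniform variable. Now replace the indicators of all starts at times $s\le0$ by independent copies. The resulting observations at times $t\ge k$ have the same law as the original ones, and they are independent of the original observations at times $t\le0$. They differ from the original ones only if an original or copied episode that starts by time 0 reaches time $k$. By (5),

$$\alpha(k)\le2\sum_{j:\ell_j>k}\Lambda\ell_j^{-r}=O(k^{-r}).$$

*Pair densities.* In Example 2, condition (D1) holds with $M=1/4$, because the $U_t$ are iid and independent of the regressors.

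In the other examples we use $g_t\le5/4+\sum_j1\{C_{jt}\ge1\}\lambda_j\varphi_j$. Episodes of different types are independent. By (5), the joint density of the observations at times 0 and $k$, relative to $P_*\otimes P_*$, is therefore at most

$$\frac94+\sum_j\pi_j\lambda_j^2\,\varphi_j\otimes\varphi_j.$$

The sets $\{h_j^2<|u|\le h_j\}$ are disjoint, so at most one term of this sum is nonzero at a given $(u,u')$. Integrating out $Z$ and $\varepsilon$ gives

$$f_k\le C\Big(1+\sup_j\frac{\pi_j\lambda_j^2}{h_j^2}\Big),\qquad E[W_0W_k\mid U_0,U_k]\,f_k\le C\Big(1+\sup_j\frac{\pi_j\lambda_j^2x_j^2}{h_j^2}\Big).$$

In Example 4 the first supremum equals $\Lambda/4$, which gives (D3). In Examples 1 and 3 the second is at most $\Lambda/4$, which gives (D2).

In Example 1 the pair $(Z_0,Z_k)$ takes four values. Since $g_t\ge1/4$, each has probability bounded below, uniformly in $k$. The bound on $f_k$ then gives (D1). Thus the process belongs to the required class in every case.

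*The limit.* Choose $n_1,n_2,\dots$ successively. At stage $j$, take $n_j$ so large that (5) holds and that the laws of the two sides of (A.8), at $n=n_j$, are within Lévy–Prokhorov distance $1/j$.

Restoring the types $i>j$ changes each $g_t$ by at most $2\sum_{i>j}\pi_i$ in expected $L^1(P_*)$ norm. It therefore changes the law of the first $n_j$ observations by at most $n_j\sum_{i>j}\pi_i\le2^{-j}$ in total variation. Moreover, $s_j$ decreases to some $s\ge1/2$. Along $(n_j)$, the full process thus has the asserted limit with

$$\mathbf c=\tfrac12s\tau\sqrt\Lambda\,\boldsymbol\Omega^{*-1}\mathbf x_\infty\ne\mathbf 0.$$

*The size of $\mathbf c$.* The law of $Z$ enters the argument only through three properties: it is nondegenerate, $E_*Z^m<\infty$, and the first limit in (4) holds. If $\mathcal N$ and this law are constructed with $\Lambda=1$, all three properties persist for every fixed $\Lambda$. We may therefore increase $\Lambda$ while keeping $P_*$, and hence $\mathbf V$ and $\boldsymbol\Omega^*$, unchanged. For large $\Lambda$ we have $\|\mathbf c\|^2\ge R\operatorname{tr}\mathbf V$. ∎

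### Proof of Theorem 1

Suppose that (B$i$) holds. Applying Theorem 3 to the coordinates of $\mathbf S_n$ and to the arrays $\sqrt NR_t(\boldsymbol\theta)$ verifies the hypotheses of Lemma A.4. The vector $K^*(v_t)\mathbf X_t\psi_\tau(\varepsilon_t)$ has mean zero, and its covariance matrix divided by $h$ tends to $\tau(1-\tau)f_u(u_0)\boldsymbol\Omega\int K^{*2}$. Theorem 3, the Cramér–Wold device, and (A.7) now give (2).

If (B$i$) fails, Theorem 2 provides a process in $\mathcal P_i(r,m)$ with a subsequential limit whose covariance matrix is $\mathbf V+\mathbf c\mathbf c'\ne\mathbf V$. Hence (2) fails for that process. ∎
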